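\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}
\renewcommand{\thecorollary}{\arabic{section}.\arabic{corollary}}

\newcommand{\Z}{\mathsf{Z}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\JT}{J_{\mathrm{T}}}
\DeclareMathOperator{\maximal}{maximal}
\DeclareMathOperator*{\argmin}{arg\,min}
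\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Merge-and-Split Proof for\\ Agglomerative Info-Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the two theorems behind the agglomerative
info-clustering algorithm of Chan, Al-Bashabsheh and Zhou. Merging blocks
of an optimal partition and splitting them again shows that three
information measures have the same maximum and the same maximizers at every
level of the hierarchy. This one fact justifies both fusing each cluster
into a single random variable and replacing the multivariate mutual
information by the normalized total correlation. The proof starts from the
definitions and the submodularity of entropy. It uses no lattice of optimal
partitions, no uncrossing and no induction on the hierarchy.
\end{abstract}

\section{Introduction}

We revisit the agglomerative approach to info-clustering due to Chan,
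Al-Bashabsheh and Zhou~\cite{aic}. Info-clustering~\cite{ic} groups random
variables whose multivariate mutual information (MMI)~\cite{mmi} exceeds a
threshold, and varying the threshold produces a hierarchy. The main result
of~\cite{aic} builds this hierarchy from the bottom up. It consists of two
theorems. The first says that the next merger can be found after fusing each
current cluster into one variable. The second finds that merger by
maximizing the normalized total correlation, and reads the maximizers off
minimum norm bases.

In~\cite{aic} the two theorems have separate proofs, each resting on earlier
structure theory.\footnote{Our numbering and comparisons refer to the arXiv
version. We have not had access to the text of the journal
version~\cite{aicj}.} The first uses the lattice of partitions attaining the
MMI and the description of its finest element
\cite[Theorems~5.2 and~5.3]{mmi}. The second uses Narayanan's lattices of
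optimal partitions and their nesting across thresholds~\cite{narayanan},
their relation to the clusters \cite[Corollary~2]{ic}, and Fujishige's
theorem on the principal sequence~\cite{fujishige}. For graphs, Cen et
al.\ \cite[Sections~2--4]{cen} justify a similar contraction of densest
sets. They uncross minimum ratio cuts, show that such a cut does not
separate a proper dense core, and induct down the hierarchy.

In this work, we prove both theorems in full without assuming any of these
results. The key is to work exactly at a critical threshold, where the
desired mergers cost nothing. A free merger turns an optimal partition into
another optimal partition, and the optimality of the latter is the lower
bound on the MMI that both theorems need. The outcome is the single
chain~\eqref{eq:chain}. Its first link accounts for fusing and its second
for the total correlation.

The individual tools are known. Comparing a cheapest partition with its
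mergings and splittings goes back at least to~\cite{narayanan}, and it is
standard to select one with the most blocks (see, e.g.,~\cite{cs}). The data
processing step appears in Wang and Hu \cite[proof of Theorem~2]{wh}, who
apply it to a partition attaining the MMI and then split recursively.
Proposition~\ref{prop:mnb} is a special case of Fujishige's theorem. Its
proof, included for completeness, is the familiar one by Edmonds' greedy
vector~\cite{edmonds} and summation by parts, as in~\cite{cjk}. Our
contribution is the reduction of both theorems to one merge-and-split
argument, Lemma~\ref{lem:key}.

\section{Motivation}
\label{sec:motivation}

The idea can be seen on four variables. Let $\X_a$ be a uniform string of
three bits and let $\X_b,\X_c,\X_d$ be uniform bits, all independent. Put
\begin{align*}
\Z_1&:=(\X_a,\X_b), & \Z_2&:=(\X_a,\X_c),\\
\Z_3&:=(\X_b,\X_c,\X_d), & \Z_4&:=\X_d.
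\end{align*}
Charge each block of a partition its entropy minus $\gamma$. For each number
of blocks, the cheapest partition and its cost are
\[
\begin{array}{ll}
\cP_0=\{\{1,2,3,4\}\}, & 6-\gamma,\\
\cP_1=\{\{1,2,3\},\{4\}\}, & 7-2\gamma,\\
\cP_2=\{\{1,2\},\{3\},\{4\}\}, & 9-3\gamma,\\
\cP_3=\{\{1\},\{2\},\{3\},\{4\}\},\quad & 12-4\gamma.
\end{array}
\]
Consecutive costs agree at $\gamma=1,2,3$.

At $\gamma=2$, the partition $\cP_2$ is cheapest overall. Merging $\{1,2\}$
with $\{3\}$ is free, because $(\Z_1,\Z_2)$ and $\Z_3$ share exactly two
bits. The merged partition is therefore also cheapest, so no way of
splitting $\{1,2,3\}$ saves anything. This includes the splittings that
separate $1$ from $2$, which can no longer be seen once $\Z_1$ and $\Z_2$
are fused. As shown below, the absence of a saving means that the MMI of
$\Z_1,\Z_2,\Z_3$ is at least $2$.

\section{Problem formulation}
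\label{sec:problem}

Let $V$ be a finite ordered set with $|V|>1$, and let
$\Z_V=(\Z_i\mid i\in V)$ be a random vector with finite entropies
$h(B):=H(\Z_B)$. For a family $\cF$ of at least two disjoint non-empty
subsets of $V$, with union $\bigcup\cF$, put
\begin{equation}
I_{\cF}:=\frac{\sum_{C\in\cF}h(C)-h(\bigcup\cF)}{|\cF|-1}.
\label{eq:IF}
\end{equation}
Let $\Pi'(B)$ be the set of partitions of $B$ into two or more blocks. The
MMI is
\begin{equation}
I(\Z_B):=\min_{\cF\in\Pi'(B)}I_{\cF}\qquad\text{for }|B|>1.
\label{eq:mmi}
\end{equation}
Part of the main result holds for any real-valued measure $I$ on the sets of
size at least two such that
\begin{equation}
I(\Z_{B_1\cup B_2})\ge\min\{I(\Z_{B_1}),I(\Z_{B_2})\}
\label{eq:union}
\end{equation}
whenever $B_1\cap B_2\ne\emptyset$. The MMI has this property~\cite{mmi}, as
will also follow from Lemma~\ref{lem:key}.

Set $I(\Z_{\{i\}}):=\infty$, and for $\gamma\in\mathbb{R}$ define
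\begin{equation}
\cP(\gamma):=\maximal\{\emptyset\ne B\subseteq V\mid I(\Z_B)>\gamma\},
\label{eq:Pgamma}
\end{equation}
where $\maximal$ selects the inclusion-wise maximal members. The
\emph{clusters} at threshold $\gamma$ are the non-singleton members of
$\cP(\gamma)$.

The hierarchy of~\cite{ic} is immediate in this notation. The members of
$\cP(\gamma)$ cover $V$, and by~\eqref{eq:union} and maximality two that
intersect are equal. So $\cP(\gamma)$ is a partition. As $\gamma$ grows,
fewer sets qualify in~\eqref{eq:Pgamma}, and the partition is refined from
$\{V\}$ to the singletons. Since $I$ takes finitely many values,
$\cP(\gamma)$ is a right-continuous step function. Its jumps
$\gamma_1<\dots<\gamma_N$ are the \emph{critical values}, and its successive
values are denoted by $\cP_0,\dots,\cP_N$. Evaluating it at $\gamma_\ell$
and just below $\gamma_\ell$ gives
\begin{subequations}
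\begin{align}
\cP_\ell&=\maximal\{B\mid I(\Z_B)>\gamma_\ell\},\label{eq:at}\\
\cP_{\ell-1}&=\maximal\{B\mid I(\Z_B)\ge\gamma_\ell\}.\label{eq:below}
\end{align}
\end{subequations}

The agglomerative problem is to obtain $(\gamma_\ell,\cP_{\ell-1})$ from
$\cP_\ell$, starting with the partition $\cP_N$ into singletons. The
solution is stated in terms of
\begin{align}
I^*(\Z_V)&:=\max_{B\subseteq V:|B|>1}I(\Z_B),\\
\cC^*(\Z_V)&:=\maximal\argmax_{B\subseteq V:|B|>1}I(\Z_B).
\end{align}

\section{Preliminaries}

The only property of entropy that we use is \emph{submodularity}:
\begin{equation}
h(A)+h(B)\ge h(A\cup B)+h(A\cap B)
\label{eq:sub}
\end{equation}
for all $A,B\subseteq V$. It enters through two standard propositions, both
proved in Appendix~\ref{sec:proofs}.

\subsection{Cost of a partition and data processing}

For fixed $\gamma$, the \emph{cost} of a partition $\cP$ of $V$ is
$\sum_{C\in\cP}(h(C)-\gamma)$. A partition of least cost is called
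\emph{optimal}. By~\eqref{eq:IF}, splitting a block $C$ into
$\cF\in\Pi'(C)$ adds
\begin{equation}
(|\cF|-1)(I_{\cF}-\gamma)
\label{eq:change}
\end{equation}
to the cost. Merging a family $\cF$ of blocks subtracts the same amount.

\begin{proposition}[Data processing]
\label{prop:dp}
Let $\cF$ be as in~\eqref{eq:IF}. If $B\subseteq\bigcup\cF$ meets every
member of $\cF$, then the MMI satisfies $I(\Z_B)\le I_{\cF}$.
\end{proposition}

\subsection{Minimum norm base}

Let $f$ be a submodular function on the subsets of a finite set
$U\ne\emptyset$, \emph{normalized} so that $f(\emptyset)=0$. Write
$x(B):=\sum_{i\in B}x_i$. A vector $x\in\mathbb{R}^U$ is a \emph{base} of
$f$ if $x(B)\le f(B)$ for all $B\subseteq U$, with equality for $B=U$.

\begin{proposition}[\mbox{cf.~\cite{fujishige}}]
\label{prop:mnb}
There is a unique base $x$ of minimum Euclidean norm, and
\[
\min_{\emptyset\ne B\subseteq U}\frac{f(B)}{|B|}=\min_{i\in U}x_i.
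\]
The set $\argmin_{i\in U}x_i$ attains the minimum on the left and contains
every set that does.
\end{proposition}

\section{Main results}

We state the two theorems of~\cite{aic} and then the lemma that yields both.

\begin{theorem}[\mbox{\cite[Theorem~5.1]{aic}}]
\label{thm:fuse}
Let $1\le\ell\le N$. Index the blocks of $\cP_\ell$ as $C_j$, $j\in U$, and
put $\Z'_j:=\Z_{C_j}$. Then
\begin{subequations}
\begin{align}
\gamma_\ell&=\max_{\cF\subseteq\cP_\ell:|\cF|>1}I(\Z_{\bigcup\cF})
\label{eq:1a}\\
&=I^*(\Z'_U),\label{eq:1b}
\end{align}
\end{subequations}
and the newly formed blocks are
\begin{subequations}
\begin{align}
&\cP_{\ell-1}\setminus\cP_\ell\notag\\
&\ =\maximal\Big\{{\textstyle\bigcup\cF}\Bigm|
\cF\in\argmax_{\cF\subseteq\cP_\ell:|\cF|>1}I(\Z_{\bigcup\cF})\Big\}
\label{eq:2a}\\
&\ =\Big\{{\textstyle\bigcup_{j\in B}C_j}\Bigm|B\in\cC^*(\Z'_U)\Big\}.
\label{eq:2b}
\end{align}
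\end{subequations}
Here \eqref{eq:1a} and \eqref{eq:2a} hold for every measure
satisfying~\eqref{eq:union}, and all four equalities hold for the MMI.
\end{theorem}

For $|B|>1$, the \emph{normalized total correlation} is
\begin{equation}
\JT(\Z_B):=\frac{\sum_{i\in B}H(\Z_i)-H(\Z_B)}{|B|-1}.
\label{eq:JT}
\end{equation}

\begin{theorem}[\mbox{\cite[Theorem~5.2]{aic}}]
\label{thm:JT}
For $j\in V$, let $U_j:=\{i\in V\mid i>j\}$. The function
\[
g_j(B):=h(B\cup\{j\})-\sum_{i\in B\cup\{j\}}h(\{i\}),
\qquad B\subseteq U_j,
\]
is normalized and submodular. Let $x^{(j)}$ be its minimum norm base and put
$\mu_j:=\min_{i\in U_j}x^{(j)}_i$, with $\mu_j:=\infty$ if $U_j$ is empty.
Then, for the MMI,
\begin{subequations}
\begin{align}
I^*(\Z_V)&=\max_{C\subseteq V:|C|>1}\JT(\Z_C)\label{eq:4a}\\
&=-\min_{j\in V}\mu_j,\label{eq:4b}
\end{align}
\end{subequations}
and
\begin{subequations}
\begin{align}
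\cC^*(\Z_V)&=\maximal\argmax_{C\subseteq V:|C|>1}\JT(\Z_C)\label{eq:5a}\\
&=\maximal\Big\{\{j\}\cup\argmin_{i\in U_j}x^{(j)}_i\Bigm|\notag\\
&\hspace{8em}j\in\argmin_{k\in V}\mu_k\Big\}.\label{eq:5b}
\end{align}
\end{subequations}
\end{theorem}

\begin{lemma}[Merge and split]
\label{lem:key}
Let $I$ be the MMI and $\gamma\in\mathbb{R}$. Then $\cP(\gamma)$ is an
optimal partition. Every $\cF\subseteq\cP(\gamma)$ with $|\cF|>1$ satisfies
$I_{\cF}\le\gamma$, and equality implies $I(\Z_{\bigcup\cF})=\gamma$.
\end{lemma}

\begin{IEEEproof}[Proofs]
See Appendix~\ref{sec:proofs}.
\end{IEEEproof}

The optimality of $\cP(\gamma)$ is known \cite[Corollary~2]{ic}, and is
reproved here along the way. The lemma is applied through the chain
\begin{equation}
I(\Z_{\bigcup\cF})\le I(\Z'_B)\le\JT(\Z'_B)=I_{\cF}\le\gamma_\ell,
\label{eq:chain}
\end{equation}
where $B\subseteq U$, $|B|>1$ and $\cF=\{C_j\mid j\in B\}$. Equality in the
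last link forces equality throughout, so the three measures reach
$\gamma_\ell$ on the same sets $B$. The passage from the MMI to $\JT$ in
Theorem~\ref{thm:JT} is the case $\ell=N$, and needs no argument of its own.

Together, the theorems validate the subroutine \texttt{Fuse} of
\cite[Algorithm~2]{aic}.

\begin{corollary}
\label{cor:alg}
Let $\cP_\ell=\{C_1,\dots,C_k\}$ with $\ell\ge1$, and compute the bases
$x^{(j)}$ for $(\Z'_1,\dots,\Z'_k)$. Put
\[
\gamma:=-\min_{j<i}x^{(j)}_i,\quad
A_j:=\{j\}\cup\{i>j\mid x^{(j)}_i\le-\gamma\}.
\]
For $j=1,\dots,k$, output $\bigcup_{i\in A_j}C_i$ unless $C_j$ lies in an
earlier output. Then $\gamma=\gamma_\ell$, and the outputs are the blocks of
$\cP_{\ell-1}$.
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{sec:proofs}.
\end{IEEEproof}

\begin{example}
Take $\ell=2$ in Section~\ref{sec:motivation}, so that $\gamma_2=2$ and
$(\Z'_1,\Z'_2,\Z'_3)=(\Z_{\{1,2\}},\Z_3,\Z_4)$. The measures
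in~\eqref{eq:chain} are
\[
\begin{array}{c|ccc}
B & I(\Z_{\bigcup\cF}) & I(\Z'_B) & \JT(\Z'_B)\\ \hline
\{1,2\} & 2 & 2 & 2\\
\{1,3\} & 0 & 0 & 0\\
\{2,3\} & 1 & 1 & 1\\
\{1,2,3\} & 1 & 1 & 3/2
\end{array}
\]
They can differ, but not at the maximum. The minimum norm bases are
$(x^{(1)}_2,x^{(1)}_3)=(-2,-1)$ and $x^{(2)}_3=-1$. Hence $\gamma=2$ and
$A_1=\{1,2\}$, and the outputs are $\{1,2,3\}$ and $\{4\}$.
\end{example}

\section{Conclusion}

Fusing clusters and passing to the normalized total correlation are valid
for the same reason: a merger that leaves the cost of an optimal partition
unchanged creates a block that cannot be split at a saving. Data processing
ties this observation to the clusters, and the smallest coordinates of the
minimum norm bases locate the free mergers. Since only~\eqref{eq:sub} is
used, the proof applies to every real-valued submodular function, including
finite differential entropies and graph cut functions.

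\appendices
\section{Proofs of main results}
\label{sec:proofs}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:dp}]
For disjoint $A$ and $D$, the mutual information
$m(A,D):=h(A)+h(D)-h(A\cup D)$ does not increase when $A$ shrinks to $A'$,
by~\eqref{eq:sub} for $A$ and $A'\cup D$. The same holds for $D$. With
$\cF=\{C_1,\dots,C_k\}$, telescoping gives
\[
(k-1)I_{\cF}=\sum_{t=2}^k m(C_t,\,C_1\cup\dots\cup C_{t-1}).
\]
Thus $\cG:=\{C\cap B\mid C\in\cF\}$, a partition of $B$ that also has $k$
blocks, satisfies $I(\Z_B)\le I_{\cG}\le I_{\cF}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:mnb}]
Number the elements of $U$ as $1,\dots,n$ in any order. Put
$[t]:=\{1,\dots,t\}$ and $y_t:=f([t])-f([t-1])$. For $t\in B$, submodularity
gives $y_t\le f(B\cap[t])-f(B\cap[t-1])$. Summing, $y(B)\le f(B)$, with
equality for each $B=[t]$, so $y$ is a base. The bases thus form a non-empty
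closed convex set, which has a unique point $x$ nearest the origin.

Now choose the order so that $x_1\le\dots\le x_n$. Moving from $x$ towards
$y$ cannot reduce the norm, so summation by parts gives
\[
0\le\sum_{t=1}^n x_t(y_t-x_t)
=\sum_{t=1}^{n-1}(x_t-x_{t+1})\big(f([t])-x([t])\big).
\]
No term on the right is positive, so all vanish. The set $A:=\argmin_i x_i$
is some $[t]$ with $t=n$ or $x_t<x_{t+1}$, and therefore $f(A)=x(A)$.
Finally,
\[
f(B)\ge x(B)\ge|B|\,x_1\qquad\text{for all }B\subseteq U.
\]
Both inequalities are tight for $B=A$, and the second is tight only if
$B\subseteq A$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
Let $\cP$ be an optimal partition with as many blocks as possible. All cost
comparisons below use~\eqref{eq:change}.

Let $\cF\subseteq\cP$ with $|\cF|>1$. Merging $\cF$ cannot lower the cost,
so $I_{\cF}\le\gamma$. If $I_{\cF}=\gamma$, the merged partition is again
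optimal. No splitting of its block $\bigcup\cF$ can then lower the cost, so
$\gamma\le I(\Z_{\bigcup\cF})\le I_{\cF}=\gamma$.

It remains to see that $\cP=\cP(\gamma)$. By the choice of $\cP$, any
splitting of a block $C\in\cP$ strictly raises the cost, so
$I(\Z_C)>\gamma$. (For singletons this holds by convention.) If a set $B$
lies in no single block, let $\cF$ consist of the blocks that it meets. Then
$I(\Z_B)\le I_{\cF}\le\gamma$ by Proposition~\ref{prop:dp}. Hence the blocks
of $\cP$ are exactly the maximal sets with MMI above $\gamma$.
\end{IEEEproof}

This proof does not use~\eqref{eq:union}, and it yields~\eqref{eq:union} for
the MMI. Indeed, take $B_1\cup B_2$ as the ground set and any
$\gamma<\min\{I(\Z_{B_1}),I(\Z_{B_2})\}$. Each $B_i$ lies in a block of the
partition $\cP(\gamma)$. As they intersect, that block is $B_1\cup B_2$, and
so $I(\Z_{B_1\cup B_2})>\gamma$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fuse}]
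First let $I$ be any measure satisfying~\eqref{eq:union}. By~\eqref{eq:at},
a union of two or more blocks of $\cP_\ell$ has measure at most
$\gamma_\ell$. The members of the non-empty family
$\cP_{\ell-1}\setminus\cP_\ell$ are such unions, and they attain this bound
by~\eqref{eq:below}. Also by~\eqref{eq:below}, every union attaining the
bound lies in a block of $\cP_{\ell-1}$, which cannot belong to $\cP_\ell$.
This proves \eqref{eq:1a} and~\eqref{eq:2a}.

Now let $I$ be the MMI, and take $B$ and $\cF$ as in~\eqref{eq:chain}. The
numbers $I(\Z_{\bigcup\cF})$, $I(\Z'_B)$ and $\JT(\Z'_B)$ are the minima of
$I_{\cG}$ over, respectively, all $\cG\in\Pi'(\bigcup\cF)$, those that split
no $C_j$, and $\cG=\cF$ alone. With Lemma~\ref{lem:key} at
$\gamma=\gamma_\ell$, this proves~\eqref{eq:chain}, and shows that if one of
the three numbers equals $\gamma_\ell$ then all do. By~\eqref{eq:1a} this
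happens for some $B$. Therefore:
\begin{quote}
$(*)$ As functions of $B$, the three measures in~\eqref{eq:chain} have the
same maximum $\gamma_\ell$ and the same maximizers.
\end{quote}
This gives~\eqref{eq:1b}. It also turns \eqref{eq:2a} into~\eqref{eq:2b},
because $B\mapsto\bigcup_{j\in B}C_j$ preserves inclusion in both
directions.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:JT}]
For $\ell=N$ we have $\Z'_U=\Z_V$, so $(*)$ gives \eqref{eq:4a}
and~\eqref{eq:5a}.

Clearly $g_j(\emptyset)=0$, and $g_j$ inherits submodularity from $h$ since
the singleton terms cancel in~\eqref{eq:sub}. By~\eqref{eq:JT},
\[
\JT(\Z_{\{j\}\cup B})=-\frac{g_j(B)}{|B|}
\qquad\text{for }\emptyset\ne B\subseteq U_j.
\]
Apply Proposition~\ref{prop:mnb} to each $g_j$ with $U_j\ne\emptyset$. Among
the non-singleton sets with least element $j$, the maximum of $\JT$ is
$-\mu_j$, and $\{j\}\cup\argmin_i x^{(j)}_i$ is a maximizer containing all
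the others. Maximizing over $j$ gives~\eqref{eq:4b}. The sets listed
in~\eqref{eq:5b} are thus global maximizers, and every global maximizer lies
in one of them. This gives~\eqref{eq:5b}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:alg}]
We have $\gamma=\gamma_\ell$ by \eqref{eq:1b} and~\eqref{eq:4b}. Regard
$\cP_{\ell-1}$ as a partition of $\{1,\dots,k\}$. The non-singleton $A_j$
are the sets listed in~\eqref{eq:5b} for the fused variables. So
by~\eqref{eq:2b} the blocks, singletons included, are the maximal sets among
$A_1,\dots,A_k$. As $\min A_j=j$, a block with least element $j$ equals
$A_j$. At each stage, the first uncovered index is the least element of a
block not yet output, and that block is output next.
\end{IEEEproof}

\end{document}
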